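\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{property}[thm]{Property}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\APX}{\mathit{APX}}

\title{Approximability of the Symmetric Two-Stack TSP:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2STSP, a pickup tour loads $n$ items into two stacks, which a delivery
tour must then empty in LIFO order. For complete networks, symmetric
nonnegative distances and stacks of unlimited capacity, Toulouse proved that
Max2STSP, Max2STSP12 and Min2STSP12 are approximable within $1/2$, $3/4$ and
$3/2$. We give a shorter proof of these exact ratios, in which the parity of
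$n$ plays no role. We compute a single perfect matching, and read the stacks
and the tours from it by an explicit formula.
\end{abstract}

\section{Introduction}\label{sec-intro}

The \emph{multiple Stack Traveling Salesman Problem} (STSP) of Petersen and
Madsen~\cite{PM09} comes from freight transport. Goods are collected in one
city, shipped in a container, and distributed in another city. Each row of
the container can be reached from one end only, and the load is never
rearranged. The route followed in the first city therefore restricts the
routes available in the second. This note deals with containers of two rows.

Formally, an instance of 2STSP is given by two distance functions $d^A,d^B$,
with values in $\mathbb{N}$, on the complete graph with vertex set
$V=\{0,1,\ldots,n\}$, $n\geq 1$. We call $0$ the \emph{depot} and
$1,\ldots,n$ the \emph{items}. A solution distributes the items into two
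sequences $P^1,P^2$, the \emph{stacks}, listed from bottom to top. It also
specifies two tours of $V$ that start and end at the depot. The pickup tour
$T^A$ must visit the items of each stack from bottom to top, and the delivery
tour $T^B$ from top to bottom. The value $d^A(T^A)+d^B(T^B)$ is to be
maximized in Max2STSP and minimized in Min2STSP. The suffix 12 means that all
distances belong to $\{1,2\}$.

Throughout, as in~\cite[Section~4]{T10}, the distances are \emph{symmetric}
and the stacks have \emph{unlimited capacity}. We write $\OPT$ for the optimum
value, and $\succeq$ for $\geq$ when maximizing and for $\leq$ when
minimizing. A problem is $\rho$ \emph{standard approximable} if a solution of
value $\APX\succeq\rho\,\OPT$ can always be found in polynomial time.
Sequences of vertices are written as words, and juxtaposition denotes
concatenation. The \emph{edges of a word} are the unordered pairs of its
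consecutive letters; a word of at most one letter has none.

\section{Preliminaries}\label{sec-prem}

The ratios $1/2$, $3/4$ and $3/2$ that we reprove (Theorem~\ref{thm-main})
are due to Toulouse~\cite{T10}. That proof takes an optimum matching in each
network, packs the components of their union one by one, and obtains the tours
by the dynamic program of~\cite{TWC09}. Its difficulty lies in the case of
even $n$, where a tour has odd length and does not split into two matchings.
An additional edge must then be selected, and the packing is adapted to the
position of this edge through a case analysis. Correctness rests on a
characterization of the edge sets that extend to a feasible tour, which is
stated there without proof. Alfandari and Toulouse~\cite[Theorem~4.1]{AT21}
later gave a simpler version with no additional edge, valid even for stacks of
capacity $\lceil n/2\rceil$. For even $n$, however, its ratios are only
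$\frac12-\frac1{2(n+1)}$, $\frac34-\frac1{4(n+1)}$ and
$\frac32+\frac1{2(n+1)}$.

We borrow from~\cite{T10,AT21} the idea of superposing pickup and delivery
edges to obtain alternating cycles, as well as the final count for distances
1 and~2. Completing an optimum matching into a tour is a classical approach to
the maximum TSP, see~\cite{FNW79}, and duplicating a depot is a common device
in routing. Our simplification has two parts. First, the two tours
\emph{together} always have an even number of edges, so we halve them jointly
(Section~\ref{sec-bound}); no additional edge is needed. Second, we write down
the stacks and the tours explicitly (Section~\ref{sec-heur}); neither the
characterization nor dynamic programming is needed. The only result we use
without proof is the following.

\begin{thm}[\cite{E65}; see \cite{L76} for the running time]\label{thm-match}
If an edge-weighted graph on $N$ vertices has a perfect matching, then one of
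maximum (or of minimum) weight can be found in $O(N^3)$ time.
\end{thm}

As in~\cite{TWC09}, we read the delivery tour backwards. Let the word $S^A$
list the items in pickup order, and let $S^B$ list them in reverse delivery
order. The LIFO constraints say exactly that
\begin{equation}\label{eq-feas}
P^1\text{ and }P^2\text{ are subsequences of both }S^A\text{ and }S^B.
\end{equation}
Since $d^B$ is symmetric, the value of the solution is
$d^A(0\,S^A\,0)+d^B(0\,S^B\,0)$. In this description, $A$ and $B$ play the
same role.

\section{A bound on the optimum}\label{sec-bound}

An \emph{alternating cover} is a set $H$ of vertex-disjoint cycles that cover
$V$, with edges colored $A$ or $B$ so that every item meets one edge of each
color. The colors at the depot are unrestricted. A cycle may consist of two
parallel edges, necessarily of different colors, but not of a loop. Thus $H$
has $n+1$ edges. Its weight $d(H)$ is their total distance, an edge of color
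$\alpha$ being measured by $d^\alpha$.

\begin{property}\label{pty-cover}
An alternating cover $H$ with $d(H)\succeq\OPT/2$ can be found in $O(n^3)$
time.
\end{property}

\begin{proof}
Let $G$ be the graph whose vertices are two copies $s,t$ of the depot and two
copies $i^A,i^B$ of each item $i$. For $\alpha\in\{A,B\}$, its edges of color
$\alpha$ are $\{i^\alpha,j^\alpha\}$ for $i\neq j$, of weight $d^\alpha(i,j)$,
and $\{s,i^\alpha\}$ and $\{t,i^\alpha\}$, of weight $d^\alpha(0,i)$.

Take an optimum solution. Follow its pickup tour from $s$ to $t$ through the
vertices $i^A$, and then its delivery tour from $t$ to $s$ through the
vertices $i^B$. This is a Hamiltonian cycle of $G$ of weight $\OPT$. Having
$2n+2$ edges, it splits into two perfect matchings. Hence an optimum perfect
matching $M$ of $G$, computed by Theorem~\ref{thm-match}, has weight
$\succeq\OPT/2$. Now identify the two copies of each vertex of $V$. The edges
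of $M$ form a loopless multigraph in which every vertex has degree two and
every item meets both colors. This is the required cover.
\end{proof}

\section{A single-matching heuristic for the symmetric 2STSP}\label{sec-heur}

It remains to show that every alternating cover extends to a solution.

\begin{proposition}\label{prop-extend}
Given an alternating cover $H$, one can build in $O(n)$ time a solution
$(P^1,P^2,S^A,S^B)$ such that, for $\alpha\in\{A,B\}$, every $\alpha$-edge of
$H$ is an edge of $0\,S^\alpha\,0$.
\end{proposition}

\begin{proof}
If the cycle through the depot contains at least two items, write it as
$0\,x\,y\,R\,0$, where $x,y$ are items and $R$ is a possibly empty word. By
the symmetry between $A$ and $B$, assume that its first edge has color $A$.
Its first three edges then have colors $A,B,A$. Therefore:
\begin{equation}\label{eq-depot}
\begin{array}{l}
\text{each $A$-edge of this cycle is an edge of $0\,x$ or of $y\,R\,0$,}\\
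\text{each $B$-edge of this cycle is an edge of $x\,y$ or of $R\,0$.}
\end{array}
\end{equation}
If the cycle contains a single item, let $R$ be this item and let $x,y$ be
empty words. Both edges of the cycle join $R$ to $0$, so~\eqref{eq-depot}
still holds.

Number the other cycles $1,\ldots,p$, where $p\geq 0$. From cycle $h$, delete
one $B$-edge $\{u_h,v_h\}$. This leaves a path $u_hW_hv_h$, with $W_h$
possibly empty, whose first and last edges have color $A$. Its $B$-edges are
therefore edges of $W_h$. Put
\[
X=u_1W_1v_1\cdots u_pW_pv_p,\qquad
U=u_1v_1\cdots u_pv_p,\qquad
W=W_1\cdots W_p.
\]
Then $X$ is an interleaving of $U$ and $W$, and:
\begin{equation}\label{eq-other}
\begin{array}{l}
\text{each $A$-edge of these cycles is an edge of $X$,}\\
\text{each $B$-edge of these cycles is an edge of $U$ or of $W$.}
\end{array}
\end{equation}

The solution is
\begin{equation}\label{eq-sol}
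\boxed{\;P^1=U\,y\,R,\qquad P^2=x\,W,\qquad
S^A=x\,X\,y\,R,\qquad S^B=U\,x\,y\,W\,R.\;}
\end{equation}
The stacks together contain each item once. Both $S^A$ and $S^B$ are
interleavings of $P^1$ and $P^2$, so~\eqref{eq-feas} holds. The word
$0\,S^A\,0$ is the concatenation of $0\,x$, $X$ and $y\,R\,0$. The word
$0\,S^B\,0$ is the concatenation of $0$, $U$, $x\,y$, $W$ and $R\,0$.
By~\eqref{eq-depot} and~\eqref{eq-other}, the former contains all the
$A$-edges of $H$ and the latter all the $B$-edges.
\end{proof}

For example, let $n=8$, and let $H$ have $A$-edges $01,23,40,56,78$ and
$B$-edges $12,34,67,85$. With $x=1$, $y=2$, $R=3\,4$, $U=5\,8$ and $W=6\,7$,
we obtain
\[
P^1=5\,8\,2\,3\,4,\qquad P^2=1\,6\,7,\qquad
S^A=1\,5\,6\,7\,8\,2\,3\,4,\qquad S^B=5\,8\,1\,2\,6\,7\,3\,4.
\]

\begin{algo}\label{algo}
Compute the alternating cover $H$ of Property~\ref{pty-cover}, and return the
solution~\eqref{eq-sol}.
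\end{algo}

\begin{claim}\label{claim-algo}
\leavevmode
\begin{enumerate}
\item Algorithm~\ref{algo} returns a feasible solution in $O(n^3)$ time.
\item Its value $\APX$ is at least $\frac12\OPT$ for Max2STSP, at least
$\frac34\OPT$ for Max2STSP12, and at most $\frac32\OPT$ for Min2STSP12.
\item For every odd $n\geq5$, each of these bounds is attained by some run of
the algorithm on some instance with $n$ items.
\end{enumerate}
\end{claim}

\begin{proof}
(i) This follows from Property~\ref{pty-cover} and
Proposition~\ref{prop-extend}.

(ii) The two tours consist of the $n+1$ edges of $H$ and of $n+1$ further
edges, of total distance $r\geq 0$. Hence
\[
\APX=d(H)+r\succeq\OPT/2+r,
\]
which settles Max2STSP. If the distances belong to $\{1,2\}$, then
$2(n+1)\leq\OPT\leq4(n+1)$, so that
\[
\OPT/4\leq n+1\leq r\leq 2(n+1)\leq\OPT.
\]
The lower bound on $r$ gives the ratio $3/4$, and the upper bound gives $3/2$.

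(iii) In both networks, give distance $a$ to the edges of the cycle
$(0,1,\ldots,n,0)$ and distance $b$ to all other edges, where $(a,b)$ is
$(1,0)$, $(2,1)$ and $(1,2)$ for the three problems respectively. Then
$\OPT=2(n+1)a$. The algorithm may take for $H$ the edges $\{0,n\}$ and
$\{2h-1,2h\}$, $1\leq h\leq(n-1)/2$, each in both colors, and may choose
$u_h=2h$. It then returns $S^A=S^B=(2,1,4,3,\ldots,n-1,n-2,n)$. The endpoints
of each further edge differ by 2 or 3, so $\APX=(n+1)(a+b)$.
\end{proof}

Parts (i) and (ii) of Claim~\ref{claim-algo} give the main theorem
of~\cite{T10}.

\begin{thm}\label{thm-main}
On complete networks with symmetric nonnegative distances, and with stacks of
unlimited capacity, Max2STSP is $1/2$ standard approximable, Max2STSP12 is
$3/4$ standard approximable, and Min2STSP12 is $3/2$ standard approximable.
\end{thm}

\section{Conclusion}\label{sec-conc}

One perfect matching and formula~\eqref{eq-sol} give the three ratios for
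every $n$. The stacks in~\eqref{eq-sol} may have very different heights, so
the argument does not cover the capacitated setting of~\cite{AT21}. We leave
open whether the exact ratios have an equally short proof when each stack
holds at most $\lceil n/2\rceil$ items.

\begin{thebibliography}{9}

\bibitem{AT21}
L.~Alfandari and S.~Toulouse,
\emph{Approximation of the Double Traveling Salesman Problem with Multiple
Stacks},
Theoret. Comput. Sci. \textbf{877} (2021), 74--89.
Theorem numbers refer to arXiv:2010.00138.

\bibitem{E65}
J.~Edmonds,
\emph{Maximum matching and a polyhedron with 0,1-vertices},
J. Res. Nat. Bur. Standards \textbf{69B} (1965), 125--130.

\bibitem{FNW79}
M.~L. Fisher, G.~L. Nemhauser and L.~A. Wolsey,
\emph{An analysis of approximations for finding a maximum weight Hamiltonian
circuit},
Oper. Res. \textbf{27} (1979), 799--809.

\bibitem{L76}
E.~L. Lawler,
\emph{Combinatorial Optimization: Networks and Matroids},
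Holt, Rinehart and Winston, 1976.

\bibitem{PM09}
H.~L. Petersen and O.~B.~G. Madsen,
\emph{The double travelling salesman problem with multiple stacks --
Formulation and heuristic solution approaches},
European J. Oper. Res. \textbf{198} (2009), 139--147.

\bibitem{T10}
S.~Toulouse,
\emph{Approximability of the Multiple Stack TSP},
Electron. Notes Discrete Math. \textbf{36} (2010); arXiv:1009.5030.

\bibitem{TWC09}
S.~Toulouse and R.~Wolfler Calvo,
\emph{On the complexity of the multiple stack TSP, $k$STSP},
Proc. TAMC 2009, Lecture Notes in Comput. Sci. \textbf{5532};
arXiv:1009.5029.

\end{thebibliography}

\end{document}
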